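# Almost Sure Convergence of Nonlinear Stochastic Approximation via a Pathwise Quadratic Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that contractive Stochastic Approximation with step sizes $\alpha_n=\alpha(n+K)^{-\xi}$ converges almost surely when the noise is a multiplicative martingale difference sequence with finite $p$-th moment and $\xi\in(\max\{1/2,1/p\},1]$. Existing proofs handle infinite variance by truncating the noise, or by using a Hölder smoothness inequality for a fractional power of the error. Neither is needed. The squared noise terms may have infinite mean, but they are summable on almost every path. It therefore suffices to expand the squared error, take a logarithm, and apply the martingale convergence theorem to the cross term. The proof takes about half a page and treats all $p>1$ at once.

## 1 Introduction

The Stochastic Approximation (SA) algorithm of Robbins and Monro [14] finds the fixed point of an operator $T$ from noisy evaluations by iterating

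$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(T(x_n)+\varepsilon_{n+1}\big).\tag{1}$$

Throughout, $T$ is a contraction on a real Hilbert space $\mathcal H$, with constant $\rho\in[0,1)$ and fixed point $x^\star$. We fix a filtration $\{\mathcal F_n\}_{n\ge0}$ such that $x_0$ is $\mathcal F_0$-measurable, and make two assumptions on the noise.

**Assumption 1** (MDS). *For every $n\ge0$, the vector $\varepsilon_{n+1}$ is $\mathcal F_{n+1}$-measurable and $\mathbb E[\varepsilon_{n+1}|\mathcal F_n]=0$.*

**Assumption 2** ($p$-th moment). *For some $p>1$ and $a,b\ge0$, the bound $\mathbb E[\|\varepsilon_{n+1}\|^p|\mathcal F_n]\le a+b\|x_n-x^\star\|^p$ holds for every $n\ge0$.*

Under these assumptions, Nguyen, Nguyen, Nguyen and Maguluri [12] proved almost sure convergence for $\alpha_n=\alpha(n+K)^{-\xi}$ with $\xi\in(\max\{1/2,1/p\},1]$. For $p=2$, the classical argument [5, 15] expands $\|x_{n+1}-x^\star\|^2$ and takes a conditional expectation. For $p<2$, the term $\alpha_n^2\|\varepsilon_{n+1}\|^2$ in that expansion may have infinite mean, and the known proofs are built to avoid it. This raises the following question.

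**Question:** Can the theorem be proved by expanding the square, with the noise left unchanged?

**Contributions:** We show that it can, because the expectation of the squared noise term is never needed. After division by $1+\|x_n-x^\star\|^2$, that term is almost surely summable, since a sequence in $\ell^p$ with $p\le2$ also lies in $\ell^2$. Only the cross term requires cancellation, and it is linear in the noise. The resulting proof has no truncation, auxiliary recursion, smoothness inequality or parameter to tune. Beyond elementary inequalities, it uses only Doob's convergence theorem.

Section 2.2 contains the whole proof. The appendices give three supplements: the critical exponent $\xi=1/p$, general drift conditions, and a separate short proof for the full range $\xi>1/p$ conjectured in [12] and established in $\mathbb R^d$ in [13].

**Related works:** Scalar SA with infinite variance was studied in [6, 10]. The proof in [12] truncates the noise at a state-dependent level, bounds the resulting bias and variance, and couples the truncated recursion to the original one. Karandikar, Rao and Vidyasagar [8, Theorems 4 and 8] prove a closely related result in $\mathbb R^d$. They obtain a generalized strong law by truncation and transfer it to the iterates by a pathwise argument.

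The simplest earlier proof we know is that of [13] for $p\le2$. It takes a Lyapunov function that behaves like $\|x-x^\star\|^p$ and uses a Hölder smoothness bound, whose model case is

$$\|u+v\|^p\le\|u\|^p+p\|u\|^{p-2}\langle u,v\rangle+C_p\|v\|^p .$$

It then applies the Robbins–Siegmund theorem [15] to the resulting drift inequality.

Our ingredients are classical, although we know of no earlier proof of this theorem that combines them. Logarithmic Lyapunov functions are standard in stochastic stability [9]. The stopping argument for a martingale that is bounded on one side and has dominated increments is due to Doob [2, Chapter VII] (see also [7, Chapter 2]), and a similar one appears in [15]. Our bound $\mathbb EZ<\infty$ below is the integrable square function condition of Burkholder [1], whose results we do not need.

## 2 Almost Sure Convergence Analysis

### 2.1 Main Results

The following is the main theorem of [12].

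**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $\alpha_n=\alpha(n+K)^{-\xi}$ with $\alpha,K>0$ and $\xi\in(\max\{1/2,1/p\},1]$. Then the iterates (1) satisfy $x_n\to x^\star$ almost surely.*

Under these assumptions, convergence can fail at $\xi=1/p$ [12, Theorem 2.2]. Our proof still applies there if the noise has an identically distributed envelope (Appendix A).

**Corollary 2.1** (Critical step size). *Let $p\in(1,2)$ and $\alpha_n=\alpha(n+K)^{-1/p}$. Suppose that Assumption 1 holds and that $\|\varepsilon_{n+1}\|\le Y_{n+1}(1+\|x_n-x^\star\|)$, where the $Y_n\ge0$ are identically distributed and $\mathbb EY_1^p<\infty$. Then $x_n\to x^\star$ almost surely.*

Versions for noise driven by an i.i.d. sequence appear in [8, 10]. No independence is required here.

The restriction $\xi>1/2$ was removed in [13], for $\mathbb R^d$ and nonincreasing step sizes, by an iterate projection and a bootstrap argument. Appendix C proves the contractive case directly.

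**Theorem 2.2.** *Let Assumptions 1 and 2 hold, and let $\alpha_n>0$ be deterministic with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^p<\infty$. Then $x_n\to x^\star$ almost surely.*

### 2.2 Proof of Main Theorem 2.1

We use Doob's convergence theorem [3, Theorem 4.2.11] in the following form: *a real supermartingale that is bounded below by an integrable random variable converges almost surely to a finite limit.*

Translate so that $x^\star=0$, and discard finitely many steps so that $\alpha_n\le1$. Set

$$V_n=1+\|x_n\|^2,\qquad z_n=\frac{\alpha_n\|\varepsilon_{n+1}\|}{\sqrt{V_n}},\qquad Z=\Big(\sum_{n\ge0}z_n^2\Big)^{1/2}.$$

**Noise Bound.** Since $a+b\|x_n\|^p\le(a+b)V_n^{p/2}$, Assumption 2 gives $\mathbb Ez_n^p\le(a+b)\alpha_n^p$. Let $q=\min\{p,2\}$, so that $\xi q>1$. The $\ell^2$ norm is at most the $\ell^q$ norm, so Jensen's inequality gives

$$(\mathbb EZ)^q\le\mathbb EZ^q\le\sum_n\mathbb Ez_n^q\le(a+b)^{q/p}\sum_n\alpha_n^q<\infty.\tag{2}$$

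**Pathwise Drift.** Write $x_{k+1}=u_k+\alpha_k\varepsilon_{k+1}$, where $u_k=(1-\alpha_k)x_k+\alpha_kT(x_k)$. With $\gamma=1-\rho$, contractivity gives $\|u_k\|\le(1-\gamma\alpha_k)\|x_k\|$. Using $\log t\le t-1$ and expanding the square, we get

$$\log\frac{V_{k+1}}{V_k}\le\frac{\|x_{k+1}\|^2-\|x_k\|^2}{V_k}\le-\gamma\alpha_k\frac{\|x_k\|^2}{V_k}+D_k+z_k^2,\qquad D_k=\frac{2\alpha_k\langle u_k,\varepsilon_{k+1}\rangle}{V_k}.$$

Hence, on every path and for all $m\le n$,

$$\log V_n+\gamma\sum_{k=m}^{n-1}\alpha_k\frac{\|x_k\|^2}{V_k}\le\log V_m+\sum_{k=m}^{n-1}(D_k+z_k^2).\tag{3}$$

**Convergence of the Cross Term.** Since $\|u_k\|\le\sqrt{V_k}$, we have $|D_k|\le2z_k\le2Z$. By (2) and Assumption 1, $M_n=\sum_{k<n}D_k$ is a martingale. For $c\in\mathbb N$, stop it when it first falls below $-c$. The stopped martingale is at least $-c-2Z$, so it converges almost surely by Doob's theorem.

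The left side of (3) is nonnegative, so $\inf_nM_n\ge-\log V_0-Z^2>-\infty$ almost surely. Thus, on almost every path, there is a $c$ for which stopping never occurs. It follows that $\sum_kD_k$ converges almost surely.

**Convergence of the Iterates.** Fix a path on which $\sum_k(D_k+z_k^2)$ converges. By (3), $\sum_k\alpha_k\|x_k\|^2/V_k<\infty$. Since $\sum_k\alpha_k=\infty$, a subsequence of $\{x_m\}$ tends to $0$. In (3), let $n\to\infty$ and then let $m\to\infty$ along this subsequence. This gives $\limsup_n\log V_n\le0$, that is, $x_n\to0$. $\square$

**Remark 2.1.** *The exponent $p$ appears only in the Noise Bound. Everything after (2) uses just contractivity, Assumption 1, $\alpha_n\le1$, $\sum_n\alpha_n=\infty$ and $\mathbb EZ<\infty$. This is why the argument reaches Corollary 2.1, where the errors of order $\alpha_n^p$ in a $p$-th power drift inequality are no longer summable.*

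**Remark 2.2.** *All the proofs rest on martingale convergence in some form. They differ mainly in the work spent on infinite variance.*

| Proof | Treatment of infinite variance | Convergence tools |
|---|---|---|
| [12] | Tuned truncation, a second recursion, bias and variance bounds | Robbins–Siegmund, conditional Borel–Cantelli |
| [8] | Truncation, three auxiliary recursions | Doob, Borel–Cantelli, a Kronecker-type lemma |
| [13] | A $p$-dependent Lyapunov function and its Hölder smoothness inequality | Robbins–Siegmund |
| Section 2.2 | The inclusion $\ell^q\subseteq\ell^2$ | Doob |

## Optional Appendix

Nothing below is needed for Theorem 2.1. We keep the normalizations $x^\star=0$ and $\alpha_n\le1$.

### A The Critical Step Size (Corollary 2.1)

By Remark 2.1, it suffices to show that $\mathbb EZ<\infty$. We use the series estimate familiar from the Marcinkiewicz–Zygmund strong law.

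Put $y_n=n^{-1/p}Y_n$ for $n\ge1$. Since $1+\|x_n\|\le\sqrt{2V_n}$, we have $z_n\le Cy_{n+1}$ for a constant $C$. Therefore

$$\frac ZC\le\Big(\sum_{n:\,y_n\le1}y_n^2\Big)^{1/2}+\sum_{n:\,y_n>1}y_n\le1+\sum_{n\ge1}\min\{y_n,y_n^2\}.$$

For every $t\ge0$, monotonicity of the summand in $n$ gives

$$\sum_{n\ge1}\min\{tn^{-1/p},t^2n^{-2/p}\}\le\int_0^\infty\min\{ts^{-1/p},t^2s^{-2/p}\}\,ds=c_pt^p,\qquad c_p=\frac p{p-1}+\frac p{2-p}.$$

Each $Y_n$ has the law of $Y_1$, so Tonelli's theorem yields $\mathbb EZ\le C(1+c_p\mathbb EY_1^p)<\infty$. $\square$

### B General Drift Conditions

For the step sizes of Theorem 2.1, the same proof covers the setting of [13], which includes contractions in any norm on $\mathbb R^d$ [13, Corollary 2.4]. Let $T$ be Lipschitz with $T(0)=0$. Suppose that a differentiable function $\Phi$ and constants $c,\gamma,L>0$ satisfy, for all $x$ and $y$,

$$\Phi(x)\ge c\|x\|^2,\qquad\langle\nabla\Phi(x),T(x)-x\rangle\le-\gamma\Phi(x),$$

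$$\Phi(y)\le\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\tfrac L2\|y-x\|^2.\tag{4}$$

Redefine

$$V_n=1+\Phi(x_n),\qquad D_n=\frac{\alpha_n\langle\nabla\Phi(x_n),\varepsilon_{n+1}\rangle}{V_n},\qquad z_n^2=\frac{L\alpha_n^2\big(\|T(x_n)-x_n\|^2+\|\varepsilon_{n+1}\|^2\big)}{V_n}.$$

Since $V_n\ge1+c\|x_n\|^2$ and $T$ is Lipschitz, we have $\mathbb Ez_n^p=O(\alpha_n^p)$. Thus (2) holds with a different constant. Applying (4) to $x_k$ and $x_{k+1}$ gives (3) with $\Phi(x_k)$ in place of $\|x_k\|^2$. Taking $y=x-\nabla\Phi(x)/L$ in (4) gives $\|\nabla\Phi(x)\|^2\le2L\Phi(x)$, so $|D_n|\le2z_n$. The last two steps of Section 2.2 now show that $\Phi(x_n)\to0$, and hence $x_n\to0$, almost surely. $\square$

### C The Full Range $\xi>1/p$ (Theorem 2.2)

When $\sum_n\alpha_n^2=\infty$, the squared noise terms need not be summable. We instead measure the distance to a small ball, outside which the contraction pulls inward by at least a fixed multiple of $\alpha_n$. This device goes back to proofs of Dvoretzky's theorem [4, 15], and related ideas appear in [11, 13].

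**First-order Bound.** For every $\eta>0$ there is $C_\eta\ge1$ such that, for all $w,v\in\mathcal H$,

$$\|w+v\|^p\le\|w\|^p+p\|w\|^{p-2}\langle w,v\rangle+\eta\|w\|^{p-1}\|v\|+C_\eta\|v\|^p.\tag{5}$$

For $w=0$, we read the linear term as zero and the claim is trivial. Otherwise, scale so that $\|w\|=1$. As $v\to0$,

$$\|w+v\|^p=(1+2\langle w,v\rangle+\|v\|^2)^{p/2}=1+p\langle w,v\rangle+O(\|v\|^2)$$

uniformly in $w$. Hence (5) holds for $\|v\|\le r$, for some $r=r(p,\eta)>0$. For $\|v\|>r$, it holds with $C_\eta=(1+1/r)^p+pr^{1-p}$.

**One-step Drift.** Fix $\delta>0$, and let $d_n=(\|x_n\|-\delta)_+$ be the distance from $x_n$ to the ball $B=\{x:\|x\|\le\delta\}$. With $\sigma^p=1+a\delta^{-p}+b$, Assumption 2 gives

$$\mathbb E[\|\varepsilon_{n+1}\|^p|\mathcal F_n]\le\sigma^p(\delta+d_n)^p.$$

Take $u_n$ and $\gamma$ as in Section 2.2. Let $w_n$ be $u_n$ minus its nearest point in $B$, and put $h_n=\gamma\alpha_n(\delta+d_n)/2$. Since $\|u_n\|\le(1-\gamma\alpha_n)(\delta+d_n)$, we have

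$$\|w_n\|\le(d_n-2h_n)_+,\qquad d_{n+1}\le\|w_n+\alpha_n\varepsilon_{n+1}\|.$$

Apply (5) with $\eta=\gamma/(2\sigma)$. The linear term has conditional mean zero, and $\eta\alpha_n\mathbb E[\|\varepsilon_{n+1}\|\,|\mathcal F_n]\le h_n$. Hence, for a constant $C$ independent of $n$,

$$\mathbb E[d_{n+1}^p|\mathcal F_n]\le\|w_n\|^{p-1}(\|w_n\|+h_n)+C\alpha_n^p(1+d_n^p).$$

If $w_n\ne0$, then $\|w_n\|+h_n\le d_n-h_n\le(1-\gamma\alpha_n/2)d_n$. So the first term on the right is always at most $(1-\gamma\alpha_n/2)d_n^p$. Choose $N$ such that $C\alpha_n^{p-1}\le\gamma/4$ for all $n\ge N$. For these $n$,

$$\mathbb E[d_{n+1}^p|\mathcal F_n]\le(1-\gamma\alpha_n/4)d_n^p+C\alpha_n^p.$$

**Convergence.** On each event $\{d_N\le c\}\in\mathcal F_N$ with $c\in\mathbb N$, the process

$$d_n^p+\frac\gamma4\sum_{k=N}^{n-1}\alpha_kd_k^p+C\sum_{k\ge n}\alpha_k^p,\qquad n\ge N,$$

is a nonnegative supermartingale, so it converges almost surely. Consequently $\sum_k\alpha_kd_k^p<\infty$ and $d_n$ converges. The limit is $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_n\|x_n\|\le\delta$ almost surely, and taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. $\square$
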